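# FAMILIES OF DILATING CONES THAT GUARANTEE A RATE OF CONVERGENCE FOR APPROXIMATE PROPER SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector optimization problems with compact image in $\mathbb R^r$, $r\ge2$, and a regular one-parameter family of dilating cones $D_t$, such as those of Kaliszewski or of Borwein and Zhuang. For each $t$, the values of the Henig $(q+D_t,\varepsilon)$-proper solutions converge in the Hausdorff distance as $\varepsilon\to0$. We ask which sets $T$ of parameters contain, for every problem, a parameter at which this convergence has a prescribed rate $\psi$, and we answer with a necessary and sufficient covering condition. It follows that $T$ guarantees some rate exactly when it is not of strong measure zero, so no sequence of parameters does. The critical Hölder exponent is $\dim T/(\dim T+r-1)$, where $\dim$ is the Hausdorff dimension. The whole family guarantees $\psi$ exactly when $\int_0^1\psi(\varepsilon)^{-r}\,d\varepsilon<\infty$. For the Kaliszewski dilations of the Pareto cone and $r\ge3$, this integral test is also exact for convex problems. For convex biobjective problems we obtain a different characterization.

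**Key words.** Vector optimization, approximate proper efficiency, dilating cone, rate of convergence, Hausdorff dimension, strong measure zero

**AMS subject classifications.** 90C29, 90C31, 28A78

## 1. Introduction

A numerical method solves a vector optimization problem only up to an error $\varepsilon$. One therefore wants to know that approximate solutions approach exact ones as $\varepsilon\to0$, and also how fast they do so.

For proper efficiency in the sense of Henig [8], the first point was studied by Gutiérrez, Huerga, Novo and Sama [7], using the approximate solutions introduced in [6]. Let $q$ be a nonzero element of the ordering cone $D$, and let $\{D_n\}$ be a sequence of dilating cones that approximates $D$. Under continuity, closedness and separation assumptions, they proved [7, Theorem 4.10(a)] that

$$
\mathrm{He}(f,S,D)=\bigcup_n\limsup_{\varepsilon\to0}\mathrm{He}(f,S,q+D_n,\varepsilon).\tag{1.1}
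$$

Their explicit sequences come from the cones of Kaliszewski [9] and of Borwein and Zhuang [2], by giving the values $1/n$ to a real parameter $t$. Any other sequence of parameters decreasing to zero would serve equally well in (1.1). This suggests the following question.

*How large must a set of parameters be so that, for every problem, at least one of the corresponding limits in $\varepsilon$ is reached at a prescribed rate?*

The earlier results closest to this question are of two kinds. Some are qualitative. Shukla, Dutta, Deb and Kesarwani [14] preset a trade-off bound so that limits of approximate Geoffrion solutions are proper. Klemenc and Scagliotti [10] showed that, for almost every weight vector, all minimizing sequences of a weighted sum have the same limit in the objective space. Other results are quantitative but depend on properties of the particular problem, such as growth, containment or well-posedness (see Bednarczuk [1] and Fang and Huang [4]).

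Here we only assume that the image of the feasible set is a compact subset of $\mathbb R^r$, and we measure errors in the objective space. For regular families of cones, which include the two mentioned above, Theorem 4.1 answers the question for every set of parameters and every rate in the sense of Definition 2.4. The criterion resembles positivity of a Hausdorff content, except that a cover is charged only for its heaviest almost monotone subfamily. This difference matters at the critical exponent. For instance, every problem converges at every rate $\varepsilon^\alpha$ with $\alpha<1/r$ for almost all parameters, but there is a problem for which the rate $\varepsilon^{1/r}$ fails at *every* parameter.

Three classical ideas enter the proofs. Lemma 3.1(b) is an estimate of the type of Ekeland's principle [3]. Obtaining good parameters from monotonicity is in the spirit of Struwe [16]. The first step of Lemma 3.2 is a weighted form of the longest-chain argument of Mirsky [12].

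Section 2 fixes the setting. In Section 3 we estimate the approximate proper values and construct problems with prescribed errors. Section 4 contains the characterization and its consequences. Convex problems are treated in Section 5, and conclusions are drawn in Section 6.

## 2. Preliminaries

Let $r\ge2$ and $m:=r-1$. The space $\mathbb R^r$ carries the Euclidean norm, with closed unit ball $\mathcal B$. We write $d_H$ for the Hausdorff distance, $\dim$ for the Hausdorff dimension, $\mathcal H^g$ for the Hausdorff measure with gauge $g$, and $|I|$ for the length of an interval. A vector of ones is denoted by $\mathbf 1$.

We fix a closed pointed convex cone $D\neq\{0\}$ in $\mathbb R^r$ and $q\in D\setminus\{0\}$. The orthogonal projection onto $H:=q^\perp$ is denoted by $\pi$, and $H$ is identified with $\mathbb R^m$. We study the problem

$$
\text{Minimize}_D\ f(x)\ \text{ subject to } x\in S,\tag{VOP}
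$$

where $f:S\to\mathbb R^r$, and we always assume that $M:=f(S)$ is nonempty and compact. Every nonempty compact set is the image of such a problem. For a solid convex cone $K$, the set $\mathrm{WE}(f,S,K)$ consists of the points $x_0\in S$ with $(M-f(x_0))\cap(-\operatorname{int}K)=\emptyset$.

**Definition 2.1** ([6]). *Let $\varepsilon>0$ and let $\emptyset\ne C\subset\mathbb R^r\setminus\{0\}$ satisfy $\operatorname{cl}\operatorname{cone}C\cap(-D)=\{0\}$. A point $x_0\in S$ is a Henig $(C,\varepsilon)$-proper solution, written $x_0\in\mathrm{He}(f,S,C,\varepsilon)$, if some convex cone $D'\neq\mathbb R^r$ satisfies $D\setminus\{0\}\subset\operatorname{int}D'$, $C\cap(-\operatorname{int}D')=\emptyset$ and*

$$
(M-f(x_0))\cap(-\varepsilon C-\operatorname{int}D')=\emptyset .
$$

Let $\{D_t:0<t\le t_0\}$ be closed pointed convex cones with $D\setminus\{0\}\subset\operatorname{int}D_t$ and $\bigcap_tD_t=D$. We describe them by the scalarizing functionals (see [5])

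$$
p_t(y):=\min\{u\in\mathbb R:y+uq\in D_t\}.
$$

Each $p_t$ is finite and sublinear, and

$$
p_t(y+uq)=p_t(y)-u,\qquad D_t=\{p_t\le0\},\qquad \operatorname{int}D_t=\{p_t<0\}.
$$

**Definition 2.2.** *The family $\{D_t\}$ is regular if for every $\tau\in(0,t_0)$ there is $\kappa>0$ such that*

$$
\kappa(t-s)\|\pi y\|\le p_s(y)-p_t(y)\le\kappa^{-1}(t-s)\|\pi y\|,\qquad \tau\le s<t\le t_0,\quad y\in\mathbb R^r.\tag{2.1}
$$

*Remark 2.3.* Both families used in [7] are regular.

(a) Let $D=\{y:Ay\ge0\}$, where $A$ has rank $r$ and rows $A_i$, and put $\zeta(y):=\sum_iA_iy$. The cones of Kaliszewski are

$$
P_t:=\{y:Ay+t\zeta(y)\mathbf 1\ge0\},\qquad 0<t\le1.
$$

Adding a multiple of $q$ to $y$ does not change (2.1), and $\zeta(q)>0$, so we may assume $\zeta(y)=0$. Then

$$
p_t(y)=\max_i\frac{\max\{-A_iy,0\}}{A_iq+t\zeta(q)}.
$$

For $t\in[\tau,1]$ this quantity is comparable to $\|y\|$, and hence to $\|\pi y\|$. Passing from $s$ to $t$ multiplies each denominator by a factor whose excess over $1$ is comparable to $t-s$. This gives (2.1).

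(b) Let $B$ be a compact base of $D$, let $t_0<t_1<\operatorname{dist}(0,B)$, and put $D_t:=\operatorname{cone}(B+t\mathcal B)$. Then $p_t(y)=\max_{\xi\in\Lambda_t}(-\xi\cdot y)$, where

$$
\Lambda_t:=\{\xi:\xi\cdot q=1,\ \beta_t(\xi)\ge0\},\qquad \beta_t(\xi):=\min_{b\in B}\xi\cdot b-t\|\xi\|.
$$

For $t\in[\tau,t_1]$ these sets are nonempty and uniformly bounded, and the functions $\beta_t$ are concave and uniformly Lipschitz. On $\Lambda_t$ we have $\beta_s\ge(t-s)/\|q\|$. Thus $\Lambda_t+\kappa(t-s)(\mathcal B\cap H)\subset\Lambda_s$ for small $\kappa$, which gives the first inequality in (2.1).

For the second, fix $\xi_1\in\Lambda_{t_1}$. For $t\le t_0$ we have $\beta_t(\xi_1)\ge(t_1-t_0)/\|q\|$, while $\beta_t(\xi)\ge-(t-s)\|\xi\|$ for $\xi\in\Lambda_s$. By concavity, the segment $[\xi,\xi_1]$ meets $\Lambda_t$ within distance $O(t-s)$ of $\xi$.

From now on the family is regular. By (2.1), $D_s\setminus\{0\}\subset\operatorname{int}D_t$ whenever $s<t$. If $y=\pi y+uq$, then $p_t(\pm y)=p_t(\pm\pi y)\mp u$. Since $p_{t_0}\le p_t\le p_\tau$ for $t\in[\tau,t_0]$, there is $L=L(\tau)$ such that, for these $t$,

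$$
\|y\|\le L\big(\|\pi y\|+|p_t(y)|\big),\tag{2.2}
$$

$$
\|y\|\le L\|\pi y\|\quad\text{if }p_t(y)\ge0\text{ and }p_t(-y)\ge0.\tag{2.3}
$$

The error that we study is

$$
e_M(t,\varepsilon):=d_H\big(f(\mathrm{He}(f,S,q+D_t,\varepsilon)),\ f(\mathrm{WE}(f,S,D_t))\big).
$$

**Definition 2.4.** *A rate is a function $\psi$ such that both $\psi(\varepsilon)$ and $\varepsilon/\psi(\varepsilon)$ are increasing homeomorphisms of $(0,\infty)$. The exceptional set of $M$ for $\psi$ is*

$$
\mathcal E(M,\psi):=\Big\{t\in(0,t_0]:\limsup_{\varepsilon\to0}\frac{e_M(t,\varepsilon)}{\psi(\varepsilon)}=\infty\Big\}.
$$

*A set $T\subset(0,t_0]$ guarantees $\psi$ if $T\not\subset\mathcal E(M,\psi)$ for every nonempty compact $M\subset\mathbb R^r$.*

As $e_M\le\operatorname{diam}M$, the upper limit may be replaced by the supremum over $\varepsilon>0$.

The functions $\varepsilon^\alpha|\log\varepsilon|^\gamma$, $0<\alpha<1$, agree with rates near zero. Every bounded nonnegative function that tends to $0$ at $0$ is dominated by a rate: add $\sqrt\varepsilon$ to its least concave majorant.

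With each rate $\psi$ we associate a function $\omega$ by

$$
\omega\big(\varepsilon/\psi(\varepsilon)\big)=\psi(\varepsilon),\qquad\text{equivalently}\qquad\psi\big(h\,\omega(h)\big)=\omega(h).\tag{2.4}
$$

This is a bijection between rates and increasing homeomorphisms of $(0,\infty)$. If $\psi(\varepsilon)=\varepsilon^\alpha$, then $\omega(h)=h^{\alpha/(1-\alpha)}$.

**Definition 2.5.** *A finite family of pairwise disjoint intervals of the form $(a,b]$ is a chain if*

$$
\omega(|I'|)\le2\,\omega(|I|)\quad\text{whenever the member }I\text{ lies to the left of the member }I'.
$$

*The weight of a countable family $\mathcal I$ of pairwise disjoint intervals $(a,b]$ is*

$$
\sup\Big\{\sum_{I\in\mathcal C}\omega(|I|)^m:\ \mathcal C\subset\mathcal I\text{ is a chain}\Big\}.
$$

*A set $T\subset\mathbb R$ is $\psi$-thin if it is covered by such families of arbitrarily small weight.*

Thinness depends on $r$ and $\psi$, but not on $D$, $q$ or the dilating cones.

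## 3. Properties of approximate proper values

For $\varepsilon\ge0$ put

$$
W_t(\varepsilon):=\{y\in M:p_t(y-y')\ge-\varepsilon\ \ \forall y'\in M\},\qquad W_t:=W_t(0).
$$

We write $W_t^M(\varepsilon)$ and $W_t^M$ when $M$ must be specified. These sets are compact, and $W_t\subset W_s$ if $s<t$.

**Lemma 3.1.** *(a) We have $f(\mathrm{WE}(f,S,D_t))=W_t\ne\emptyset$ and $f(\mathrm{He}(f,S,q+D_t,\varepsilon))=W_t(\varepsilon)$. Consequently,*

$$
e_M(t,\varepsilon)=\max_{y\in W_t(\varepsilon)}\operatorname{dist}(y,W_t),
$$

*and $e_M(t,\varepsilon)$ decreases to zero as $\varepsilon\downarrow0$.*

*(b) For each $\tau\in(0,t_0)$ there is $C$, independent of $M$, such that*

$$
\operatorname{dist}(y,W_s)\le\frac{C\varepsilon}{t-s},\qquad y\in W_t(\varepsilon),\quad\tau\le s<t\le t_0.
$$

*Proof.* By subadditivity, every minimizer of $p_t(y-\cdot)$ on $M$ belongs to $W_t$. In particular, $W_t\ne\emptyset$.

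(a) Every cone $D'$ admissible in Definition 2.1 satisfies $D_t+\operatorname{int}D'\supset\operatorname{int}D_t$, because $q\in\operatorname{int}D'$. The choice $D'=D_t$ is admissible for the set $q+D_t$ and gives equality. Thus $x_0$ is a Henig $(q+D_t,\varepsilon)$-proper solution exactly when $f(x_0)-y'\notin\varepsilon q+\operatorname{int}D_t$ for all $y'\in M$, that is, when $f(x_0)\in W_t(\varepsilon)$. The formula for weak solutions is immediate. The convergence follows because the nested compact sets $W_t(\varepsilon)$ have intersection $W_t$.

(b) Let $w\in W_s$ minimize $p_s(y-\cdot)$ on $M$. Then

$$
-\varepsilon\le p_t(y-w)\le p_s(y-w)\le0.
$$

By (2.1), $\kappa(t-s)\|\pi(y-w)\|\le\varepsilon$. Now (2.2) gives the assertion with $C=L(\kappa^{-1}+t_0)$. ∎

The next lemma is the main construction. It produces a problem with a prescribed error on each of many parameter intervals. The problem is small because a region of the objective space that has been used at one scale can be used again at finer scales.

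**Lemma 3.2.** *For each $\tau\in(0,t_0)$ there is $C\ge1$ with the following property. Let $I_j=(a_j,b_j]\subset[\tau,t_0]$ be countably many pairwise disjoint intervals, with labels $\rho_j$ that are integer powers of $2$. Suppose that $\sum\rho_j^m\le V$ over every finite subfamily whose labels are nonincreasing from left to right. Then there is a nonempty compact set $M\subset CV^{1/m}\mathcal B$ such that*

$$
e_M(t,C\rho_j|I_j|)\ge\rho_j/C\qquad\text{for all }j\text{ and all }t\in I_j.
$$

*Proof.* The empty family is trivial. Suppose first that the family is finite, and number it from right to left, so that $b_{j+1}\le a_j$.

*Step 1. Assigning cubes.* Let $L_j\le V$ be the largest value of $\rho_{i_1}^m+\dots+\rho_{i_k}^m$ over the indices $i_1<\dots<i_k=j$ with $\rho_{i_1}\le\dots\le\rho_{i_k}$. If $i<j$ and $\rho_i\le\rho_j$, then $L_i\le L_j-\rho_j^m$. In that case the intervals $(L_i-\rho_i^m,L_i)$ and $(L_j-\rho_j^m,L_j)$ are disjoint.

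Let $R$ be the least integer power of $2$ with $R^m\ge V$. Repeated division into $2^m$ equal parts produces a tree of open subintervals of $(0,R^m)$ and a tree of open subcubes of $(0,R)^m\subset H$. Fix an isomorphism between these trees. The interval $(L_j-\rho_j^m,L_j)$ contains a member of the first tree of length $(\rho_j/2)^m$. Let $Q_j$ be the corresponding cube, whose side is $\rho_j/2$. Then

$$
i<j,\quad Q_i\cap Q_j\neq\emptyset\quad\Longrightarrow\quad\rho_i>\rho_j\ \text{ and }\ Q_i\supset Q_j.\tag{3.1}
$$

*Step 2. Choosing points.* Call a finite set $F$ *$s$-free* if $p_s(y-y')\ge0$ for all $y,y'\in F$. This property persists when $s$ decreases. Moreover,

$$
F\text{ is }s\text{-free},\quad\min_{y'\in F}p_s(y-y')=0\quad\Longrightarrow\quad F\cup\{y\}\text{ is }s\text{-free and }y\in F+D_s.\tag{3.2}
$$

Indeed, if $v$ attains the minimum, then $y-v\in D_s$ and $p_s(y'-y)\ge p_s(y'-v)-p_s(y-v)\ge0$ for $y'\in F$.

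Choose $\eta\in(0,1/16)$, depending only on $m$, so small that

$$
n_0:=1+2\log_2(\sqrt m/\eta)<\frac1{16\eta}.
$$

Starting from $M_0:=\{0\}$, we construct $a_j$-free sets $M_j=M_{j-1}\cup\{z_j,y_j\}$. The points $\pi z_j$ and $\pi y_j$ will lie in $Q_j$, at distance at least $\eta\rho_j$ from each other and from $\pi M_{j-1}$.

Suppose that $M_{j-1}$ has been constructed. We claim that $Q_j$ contains at most $n_0$ points of $\pi M_{j-1}$. It does not contain $0$. By (3.1), its points come from indices $i$ with $\rho_i=2^n\rho_j$, $n\ge1$, and there is at most one such index for each $n$. The points with $\eta2^n\ge\sqrt m$ are at mutual distance greater than $\operatorname{diam}Q_j$, so at most one of them lies in $Q_j$. Each remaining value of $n$ contributes at most two points. This proves the claim.

Take a segment of length $\rho_j/4$ centred at the centre of $Q_j$. Its distance from the complement of $Q_j$ is at least $\rho_j/8>2\eta\rho_j$. It cannot be covered by $n_0$ balls of radius $2\eta\rho_j$. Hence it contains a point $x_j$ with

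$$
\operatorname{dist}(x_j,\pi M_{j-1})\ge2\eta\rho_j.
$$

Let $\bar y$ be the point of $x_j+\mathbb Rq$ such that $\min_{y\in M_{j-1}}p_{b_j}(\bar y-y)=0$, and let $v$ attain this minimum. Choose $z_j\in[v,\bar y]$ with $\|\pi(\bar y-z_j)\|=\eta\rho_j$. By homogeneity,

$$
p_{b_j}(\bar y-z_j)=p_{b_j}(z_j-v)=0.
$$

By subadditivity, $p_{b_j}(z_j-y)\ge p_{b_j}(\bar y-y)\ge0$ for $y\in M_{j-1}$. So (3.2) shows that $M_j':=M_{j-1}\cup\{z_j\}$ is $b_j$-free and that $z_j\in M_{j-1}+D_{b_j}$.

Finally, put

$$
\gamma_j:=\min_{y\in M_j'}p_{a_j}(\bar y-y),\qquad y_j:=\bar y+\gamma_jq.
$$

By (3.2), $M_j$ is $a_j$-free and $y_j\in M_j'+D_{a_j}$. The projections have the required properties, so the induction is complete. By (2.1),

$$
\gamma_j\le p_{a_j}(\bar y-z_j)\le\kappa^{-1}\rho_j|I_j|.
$$

Therefore, for $t\in I_j$ and $y\in M_j'$,

$$
p_t(y_j-y)\ge p_{b_j}(\bar y-y)-\gamma_j\ge-\kappa^{-1}\rho_j|I_j|.\tag{3.3}
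$$

*Step 3. Estimating the error.* Let $M$ be the last set constructed. It is $\tau$-free and contains $0$, so (2.3) gives $M\subset2L\sqrt m\,V^{1/m}\mathcal B$.

Fix $t\in I_j$. Each point of $M\setminus M_j'$ is the sum of an earlier point and a nonzero element of $D_s$, for some $s\le a_j<t$. By induction, $M\setminus M_j'\subset M_j'+\operatorname{int}D_t$. Hence $W_t\subset M_j'$, and (3.3) extends by subadditivity to every $y\in M$. Thus

$$
y_j\in W_t(\kappa^{-1}\rho_j|I_j|),\qquad\operatorname{dist}(y_j,W_t)\ge\eta\rho_j,\qquad t\in I_j.\tag{3.4}
$$

This proves the lemma for finite families.

*Step 4. Infinite families.* Apply the construction to finite subfamilies that increase to the whole family. We obtain uniformly bounded compact sets $M^n$ and points $y_j^n$ satisfying (3.4). Along a subsequence, $M^n$ converges in the Hausdorff distance to a compact set $M$. For a fixed $j$, pass to a further subsequence along which $y_j^n\to y_j\in M$. The first assertion of (3.4) passes to the limit.

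For the second, let $t\in I_j$, $w\in W_t^M$ and $s\in(a_j,t)$. Choose $w^n\in M^n$ with $w^n\to w$. Since $p_t$ is Lipschitz, $w^n\in W_t^{M^n}(\varepsilon_n)$ for some $\varepsilon_n\to0$. By Lemma 3.1(b), $\operatorname{dist}(w^n,W_s^{M^n})\to0$. Applying (3.4) to $M^n$ at the parameter $s$ gives $\|y_j-w\|\ge\eta\rho_j$. ∎

Countably many small problems can be combined into one.

**Lemma 3.3.** *There is $c>0$ such that, for any nonempty compact sets $M_n\subset c2^{-n-2}\mathcal B$, $n\ge1$, some compact set $M$ satisfies $e_M\ge e_{M_n}$ for all $n$.*

*Proof.* Since $D_{t_0}$ is closed and pointed and $r\ge2$, there are a unit vector $v$ and $c\in(0,1/2)$ such that $v+c\mathcal B$ misses $D_{t_0}\cup(-D_{t_0})$. Let $M$ be the union of the blocks $\{0\}$ and $2^{-n}v+M_n$, $n\ge1$. This set is compact.

A difference of points from distinct blocks has the form $\lambda v+w$, with $\lambda\ne0$ and $\|w\|\le c|\lambda|$. It therefore belongs to no $D_t$. Thus $W_t^M(\varepsilon)$ is the union of the corresponding sets of the blocks, for every $\varepsilon\ge0$. The distance from the $n$th block to the others is at least $(1-c)2^{-n-1}$, which exceeds its diameter. The result follows from Lemma 3.1(a). ∎

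## 4. Rates of convergence

We can now characterize the sets of parameters that guarantee a rate.

**Theorem 4.1.** *Let $\{D_t\}$ be a regular family in $\mathbb R^r$, let $\psi$ be a rate and let $T\subset(0,t_0]$. There is a nonempty compact set $M$ with $T\subset\mathcal E(M,\psi)$ if and only if $T$ is $\psi$-thin. Equivalently, $T$ guarantees $\psi$ if and only if it is not $\psi$-thin.*

*Proof.* We first show that $\mathcal E(M,\psi)$ is $\psi$-thin. Put $W_t:=W_{t_0}$ for $t>t_0$, and

$$
\Delta(s,t):=d_H(\pi W_s,\pi W_t),\qquad0<s<t.
$$

Fix $K>0$. Call a dyadic interval $I=(a,b]$ with $a>0$ a *jump* if $\Delta(a,b)>K\omega(|I|)$. The lengths of the jumps are bounded, since $\Delta\le\operatorname{diam}M$. Consider all jumps together with their right neighbours of the same length, and let $\mathcal I$ consist of the maximal members of this collection. They are pairwise disjoint.

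Suppose that $t\in(0,t_0]$ is not covered by $\mathcal I$. For small $\varepsilon$, choose an integer power $h$ of $2$ with $h\le\varepsilon/\psi(\varepsilon)<2h$. Neither the dyadic interval of length $h$ containing $t$ nor its left neighbour is a jump. Since the sets $W_s$ are nested,

$$
\Delta(t-h,t)\le2K\omega(h)\le2K\psi(\varepsilon).
$$

We apply Lemma 3.1(b), and (2.3) to differences of points of $W_{t-h}$, both with $\tau=t/2$. This gives

$$
e_M(t,\varepsilon)\le C\varepsilon/h+L\Delta(t-h,t)\le2(C+KL)\psi(\varepsilon).
$$

Hence $\mathcal I$ covers $\mathcal E(M,\psi)$.

To bound its weight, consider first a chain of jumps $(a_i,b_i]$, numbered from left to right, and put $\omega_i:=\omega(b_i-a_i)$. Choose $w_i\in W_{a_i}$ with $\operatorname{dist}(\pi w_i,\pi W_{b_i})>K\omega_i$. If $i<j$, then $w_j\in W_{b_i}$, so

$$
\|\pi w_i-\pi w_j\|>K\omega_i\ge K(\omega_i+\omega_j)/3.
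$$

The balls in $H$ with centres $\pi w_i$ and radii $K\omega_i/3$ are therefore disjoint. They lie in a ball of radius $\frac43\operatorname{diam}M$. Comparing volumes,

$$
\sum_i\omega_i^m\le(4\operatorname{diam}M/K)^m.\tag{4.1}
$$

If $I\in\mathcal I$ is not a jump, then its left neighbour $I^-$ is one. The member of $\mathcal I$ containing $I^-$ is disjoint from $I$, so it ends where $I$ begins. Consequently, the intervals $I^-$ obtained in this way are pairwise disjoint, and they have the same order and lengths as the intervals $I$. Every chain in $\mathcal I$ thus splits into two parts, to each of which (4.1) applies. The weight of $\mathcal I$ is at most $2(4\operatorname{diam}M/K)^m$, and $K$ is arbitrary.

Conversely, let $T$ be $\psi$-thin. Fix $n\ge1$, put $\tau:=t_0/(2n)$, and let $C$ be the constant of Lemma 3.2. Put $K:=Cn$ and choose an integer $N\ge2CK$. Take a cover of $T$ of weight at most $V$, where $V$ will be fixed below. A single interval is a chain, so for small $V$ all members are shorter than $\tau$.

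For each member $I$ that meets $[2\tau,t_0]$, divide $I\cap(0,t_0]$ into $N$ equal half-open intervals. Label each of them by the integer power $\rho$ of $2$ with

$$
K\omega(|I|)\le\rho<2K\omega(|I|).
$$

If finitely many of these pieces have nonincreasing labels from left to right, then the members of the cover containing them form a chain. The sum of the $m$th powers of their labels is therefore at most $N(2K)^mV$. For $V$ small enough, Lemma 3.2 provides a compact set $M_n\subset c2^{-n-2}\mathcal B$, with $c$ as in Lemma 3.3.

Let $t\in T\cap[t_0/n,t_0]$ lie in the member $I$, and put $\varepsilon:=|I|\,\omega(|I|)$. Then $C\rho|I|/N\le\varepsilon$. By Lemma 3.2 and (2.4),

$$
e_{M_n}(t,\varepsilon)\ge\rho/C\ge n\,\omega(|I|)=n\,\psi(\varepsilon).
$$

The set $M$ given by Lemma 3.3 therefore satisfies $T\subset\mathcal E(M,\psi)$. ∎

To apply the theorem, we compare thinness with ordinary covering conditions. Put

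$$
h_j:=\omega^{-1}(j^{-1/m}),\qquad j\ge1.
$$

**Lemma 4.2.** *(a) If $\mathcal H^{\omega^m}(T)=0$, then $T$ is $\psi$-thin.*

*(b) If $T$ is $\psi$-thin, then for every integer $N\ge1$ it is covered by intervals $I_1,I_2,\dots$ with $|I_j|\le h_{Nj}$.*

*Proof.* (a) Cover $T$ by intervals for which $\sum\omega(|I|)^m$ is small. Each of them is covered by at most three dyadic intervals of no greater length. The maximal ones among these form a disjoint cover whose weight is at most three times the original sum.

(b) Take a cover of weight at most $V<1/(2N)$, and let $\rho>0$. For $k\ge0$, any finite set of members with $2^k\rho<\omega(|I|)\le2^{k+1}\rho$ is a chain. Hence there are at most $V(2^k\rho)^{-m}$ such members. Summing over $k$, at most $2V\rho^{-m}$ members satisfy $\omega(|I|)>\rho$. In particular, fewer than $j$ members are longer than $h_{Nj}$. It remains to list the members by nonincreasing length. ∎

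Recall that $T$ has *strong measure zero* if, for every sequence of positive numbers $\ell_j$, it is covered by intervals $I_j$ with $|I_j|\le\ell_j$.

**Corollary 4.3.** *A set $T\subset(0,t_0]$ guarantees some rate if and only if it does not have strong measure zero. In particular, no countable set guarantees any rate.*

*Proof.* A set of strong measure zero is $\mathcal H^{\omega^m}$-null for every $\omega$, so it is thin for every rate. Conversely, suppose that $T$ is thin for every rate, and let $(\ell_j)$ be given. We may assume that this sequence decreases strictly to zero. Choose $\omega$ with $\omega(\ell_j)=j^{-1/m}$ and apply Lemma 4.2(b) with $N=1$. ∎

**Corollary 4.4.** *Let $T\subset(0,t_0]$ be nonempty, and put*

$$
\alpha_T:=\frac{\dim T}{\dim T+r-1}.
$$

*Then $T$ guarantees $\varepsilon^\alpha$ if $0<\alpha<\alpha_T$, and does not if $\alpha_T<\alpha<1$.*

*Proof.* Put $\beta:=m\alpha/(1-\alpha)$, so that $\omega(h)^m=h^\beta$ and $h_j=j^{-1/\beta}$. If $\alpha>\alpha_T$, then $\beta>\dim T$, and $T$ is thin by Lemma 4.2(a). If $T$ is thin, then Lemma 4.2(b) gives $\dim T\le\beta$, because $\sum_jh_{Nj}^\delta\to0$ as $N\to\infty$ for every $\delta>\beta$. This means that $\alpha\ge\alpha_T$. ∎

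For homogeneous sets of parameters the criterion becomes an integral test.

**Corollary 4.5.** *Let $F\subset[0,t_0]$ be nonempty and compact, and let $0<\delta\le1$. Suppose that $F$ carries a finite Borel measure $\nu$ such that, for some $C\ge1$,*

$$
C^{-1}h^\delta\le\nu([t-h,t+h])\le Ch^\delta,\qquad t\in F,\quad0<h\le1.
$$

*Then $T:=F\setminus\{0\}$ guarantees $\psi$ if and only if*

$$
\int_0^1\frac{\varepsilon^{\delta-1}}{\psi(\varepsilon)^{\delta+r-1}}\,d\varepsilon<\infty.\tag{4.2}
$$

*In that case $\mathcal E(M,\psi)$ is $\nu$-null for every $M$. In particular, $(0,t_0]$ guarantees $\psi$ if and only if $\int_0^1\psi(\varepsilon)^{-r}\,d\varepsilon<\infty$.*

*Proof.* By (2.4), $h_j=j^{1/m}\psi^{-1}(j^{-1/m})$. Hence

$$
\sum_jh_j^\delta=\delta\int_0^\infty\varepsilon^{\delta-1}\sum_{j\le\psi(\varepsilon)^{-m}}j^{\delta/m}\,d\varepsilon.
$$

The inner sum vanishes for large $\varepsilon$ and is comparable to $\psi(\varepsilon)^{-(\delta+m)}$ for small $\varepsilon$. So (4.2) is equivalent to $\sum_jh_j^\delta<\infty$.

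If this series converges, Lemma 4.2(b) shows that every $\psi$-thin set is $\nu$-null. As $\nu(T)>0$, Theorem 4.1 gives both positive assertions.

Suppose that it diverges, and fix $N$ with $h_N\le1$. By monotonicity, $\sum_jh_{Nj}^\delta=\infty$. Cover $F$ from right to left by setting

$$
b_1:=\max F,\qquad I_j:=(b_j-h_{Nj},b_j],\qquad b_{j+1}:=\max\big(F\cap(-\infty,b_j-h_{Nj}]\big),
$$

as long as the last set is nonempty. The intervals with centres $b_j$ and radii $h_{Nj}/3$ are disjoint and have measure at least $C^{-1}(h_{Nj}/3)^\delta$. Since $\nu$ is finite, the process stops, and the $I_j$ cover $F$.

We have $\omega(|I_j|)^m=1/(Nj)$. If $j_0$ is the least index in a chain, then all its indices lie in $[j_0,2^mj_0]$. The weight of the cover is therefore at most $2^m/N$. Thus $F$ is $\psi$-thin. ∎

*Example 4.6.* The whole family guarantees $\varepsilon^{1/r}|\log\varepsilon|^\gamma$ exactly when $\gamma>1/r$. For $\gamma\le1/r$, a single problem violates this rate at every parameter. If $r=2$, $t_0=1$ and $T$ is the middle-thirds Cantor set without $0$, then $T$ guarantees $\varepsilon^\alpha$ exactly when $\alpha<\log2/\log6$.

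*Remark 4.7.* (a) These results apply directly to (1.1). For any sequence of parameters fixed in advance and any rate, there is a problem for which all the limits in (1.1) fail to have that rate. On the other hand, suppose that $\int_0^1\psi^{-r}<\infty$ and fix a problem. For almost every $t\in(0,t_0]$, the sequence $\{D_{t/n}\}$ then gives the rate $\psi$ for every $n$, with constants depending on the problem, $t$ and $n$.

(b) By Corollary 4.3, the statement that every uncountable set of parameters guarantees some rate is equivalent to Borel's conjecture that all sets of strong measure zero are countable. That conjecture fails under the continuum hypothesis [15] and is consistent relative to ZFC [11]. The statement is therefore independent of ZFC, provided that ZFC is consistent.

(c) The exceptional sets do not change if $q+D_t$ is replaced by $G+D_t$, where $G\subset D\setminus\{0\}$ is nonempty and compact, for instance a compact base of $D$. Indeed, the reduction to $D'=D_t$ in Lemma 3.1(a) still applies, and

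$$
c_1q+D_t\subset G+D_t\subset c_2q+D_t
$$

for some $c_1,c_2>0$ depending on $t$. These factors do not affect the rate, because $\psi(K\varepsilon)\le K\psi(\varepsilon)$ for $K\ge1$.

(d) The more restrictive approximation set $B_t+D_t$, with $B_t$ a compact base of $D_t$, behaves differently. If $y\notin W_t$ is an approximate value for this set, a minimizer $w\in W_t$ of $p_t(y-\cdot)$ satisfies $y-w\in\operatorname{int}D_t\setminus(\varepsilon B_t+\operatorname{int}D_t)$. Hence $\|y-w\|=O(\varepsilon)$. The interest of $q+D_t$ is that it describes inexact scalarization: $W_t(\varepsilon)$ is exactly the set of $\varepsilon$-minimizers on $M$ of the functions $p_t(y_0-\cdot)$, $y_0\in\mathbb R^r$.

## 5. Convex problems

The problems built in Section 3 are not convex, so we now examine the effect of convexity. With two objectives, thinness is replaced by the vanishing of an ordinary Hausdorff measure. This parallels the classical relation between Hausdorff measures and the local growth of monotone functions (see Rogers and Taylor [13]).

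**Theorem 5.1.** *Let $r=2$, let $\{D_t\}$ be regular, let $\psi$ be a rate and let $T\subset(0,t_0]$. There is a nonempty compact set $M$ such that $M+D$ is convex and $T\subset\mathcal E(M,\psi)$ if and only if $\mathcal H^\omega(T)=0$.*

*Proof.* Let $v$ be a unit vector of $H$, and suppose that $M+D$ is convex. For $s<t$, the set $M+D_s$ has the form $\{xv+uq:u\ge U(x)\}$, with $U:\mathbb R\to\mathbb R$ convex. Since $D_s\setminus\{0\}\subset\operatorname{int}D_t$, its weakly $D_t$-minimal points are exactly those of $M$. Hence

$$
\pi W_t=\{xv:U'_-(x)\le p_t(v),\ U'_+(x)\ge-p_t(-v)\},
$$

which is a segment. These segments are nested, so $\Delta(a,b)$ is at most the difference of their lengths. The sum of $\Delta(a,b)$ over any family of disjoint intervals is thus at most $\operatorname{diam}M$. The cover $\mathcal I$ in the proof of Theorem 4.1 now satisfies

$$
\sum_{I\in\mathcal I}\omega(|I|)\le2\operatorname{diam}M/K.
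$$

Letting $K\to\infty$ gives $\mathcal H^\omega(\mathcal E(M,\psi))=0$.

Conversely, let $\mathcal H^\omega(T)=0$, and put $d(s):=v+p_s(v)q\in D_s$. For each $n\ge1$, let $\kappa_n$ be the constant in (2.1) for $\tau=t_0/(2n)$. Cover $T\cap[2\tau,t_0]$ by half-open intervals $I\subset[\tau,t_0]$. Divide each into $\lceil n/\kappa_n\rceil$ equal pieces $(a_j,b_j]$, and label them by $\rho_j:=n\,\omega(|I|)$. The cover can be chosen so that the sum of $\rho_j\|d(a_j)\|$ over these pieces is at most $2^{-n}$. Using the pieces of all the stages, define the compact convex set

$$
M:=\Big\{\sum_j\theta_j\rho_jd(a_j):0\le\theta_j\le1\Big\}.
$$

Fix $t\in T$ and put $\bar y:=\sum_{a_i\ge t}\rho_id(a_i)$. If $a_j<t$, then $d(a_j)\in\operatorname{int}D_t$, so every point of $W_t$ has $\theta_j=0$. Hence $w\cdot v\le\bar y\cdot v$ for all $w\in W_t$.

The linear functional $\xi(xv+uq):=xp_t(v)-u$ satisfies $\xi\le p_t$ and $\xi(d(s))=p_t(v)-p_s(v)$. Thus $\bar y$ maximizes $\xi$ on $M$. For $n\ge t_0/t$, take a piece $(a_j,b_j]\subset I$ of stage $n$ that contains $t$, and put $y:=\bar y+\rho_jd(a_j)\in M$. Then $\operatorname{dist}(y,W_t)\ge\rho_j$, and for every $y'\in M$,

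$$
p_t(y-y')\ge\xi(y-\bar y)\ge-\kappa_n^{-1}\rho_j(t-a_j)\ge-|I|\,\omega(|I|).
$$

For $\varepsilon:=|I|\,\omega(|I|)$ we obtain $e_M(t,\varepsilon)\ge n\psi(\varepsilon)$. ∎

In particular, every convex biobjective problem has the rate $\sqrt\varepsilon$ at almost every parameter, whereas a nonconvex one may have it at none. With three or more objectives and the Pareto order, convexity does not improve the integral test.

**Theorem 5.2.** *Let $r\ge3$, $D=\mathbb R^r_+$ and $q=\mathbf 1$, and let $D_t=P_t$, $0<t\le1$, be defined by the identity matrix. If $\psi$ is a rate with $\int_0^1\psi(\varepsilon)^{-r}\,d\varepsilon=\infty$, then there is a map $f:[0,1]^{r-1}\to\mathbb R^r$ with convex Lipschitz components whose image $M$ satisfies $\mathcal E(M,\psi)=(0,1]$.*

*Proof.* Feasible points are written $(x,w)\in[0,1]\times[0,1]^{r-2}$. We first construct a function $\sigma(\theta,w)$ that will bound the coordinate $x$ of the weak solutions. It will have many jumps in $\theta$, while its primitive remains smooth in $w$.

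*Step 1. Cells.* Put $N:=2^{r-2}$ and choose pairwise disjoint closed cubes $J^n\subset(0,1)^{r-2}$, $n\ge1$. Fix $n$, let $\ell$ be the side of $J^n$, and define, for $k\ge0$,

$$
\rho_k:=2^{-n-k-2}\ell^2,\qquad\varepsilon_k:=\psi^{-1}(\rho_k/n),\qquad\ell_k:=2^{-k-1}\ell\Big(1+\frac1{k+1}\Big).
$$

Since $\int_0^{\varepsilon_0}\psi^{-r}\le\sum_k\varepsilon_k(n/\rho_{k+1})^r$, the series $\sum_k2^{km}\varepsilon_k/\rho_k$ diverges. We can therefore choose $k_0$ and numbers $0<\eta_k\le\varepsilon_k/\rho_k$ with $\sum_{k=0}^{k_0}2^{km}\eta_k=1$. Put

$$
\lambda_k:=2^{-km}\sum_{i=k}^{k_0}2^{im}\eta_i.
$$

Then $\lambda_0=1$, $\lambda_{k_0+1}=0$, $\lambda_k\le2^{-km}$ and $\lambda_k=\eta_k+2N\lambda_{k+1}$.

A cell of level $k$ will be a product $\Gamma=I\times J$, where $I$ is a half-open interval of length $\lambda_k$ and $J$ is a closed cube of side $\ell_k$. The cell of level $0$ is $(0,1]\times J^n$. Given $\Gamma$, divide $I$ from left to right into half-open intervals

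$$
I_{-N},\dots,I_{-1},\ E,\ I_1,\dots,I_N,\qquad|E|=\eta_k,\quad|I_{\pm l}|=\lambda_{k+1}.
$$

Divide $J$ into $N$ equal cubes and shrink each about its centre to a cube $J_l$ of side $\ell_{k+1}$. If $k<k_0$, the children of $\Gamma$ are the $2N$ cells $I_{\pm l}\times J_l$. If $k=k_0$, then $I=E$ and there are no children. For the fixed $n$, the intervals $E$ of all the cells partition $(0,1]$.

*Step 2. The function $\sigma$.* Let $w^*$ be the centre of $J$. Choose smooth functions $\chi_0,\dots,\chi_N$ with values in $[0,1]$ and disjoint supports in $\operatorname{int}J$, such that $\chi_0(w^*)=1$ and $\chi_l=1$ on $J_l$ for $l\ge1$. The available gaps have width comparable to

$$
\ell_k-2\ell_{k+1}=\frac{2^{-k-1}\ell}{(k+1)(k+2)}.
$$

We may thus require $\|\chi_l\|_{C^2}\le C_r\ell^{-2}4^k(k+2)^4$, where $C_r$ depends only on $r$.

Define step functions $\varphi_0,\dots,\varphi_N$, which vanish outside $I$, as follows.

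- On $I$, the function $\varphi_0$ equals $1$ before $E$, $0$ on $E$, and $-1$ after $E$.
- For $l\ge1$, the function $\varphi_l$ takes on $I$ the values $1,\frac12,0,-\frac12,-1$, respectively before $I_{-l}$, on $I_{-l}$, between $I_{-l}$ and $I_l$, on $I_l$, and after $I_l$.

All these functions have integral zero, and they vanish identically if $k=k_0$. The *term* of $\Gamma$ is

$$
\rho_k\sum_{l=0}^N\chi_l(w)\varphi_l(\theta).
$$

Let $\sigma(\theta,w)$ be $1/2$ plus the sum of the terms of all cells, over all $n$. For each $w$ only finitely many terms are nonzero. We claim the following properties.

(i) The function $\sigma(\cdot,w)$ is nonincreasing on $(0,1]$, with values in $[0,1]$.

(ii) For each cell of level $k$ there is $c\in[0,1-\rho_k]$ such that $\sigma=c$ on $E\times J$, and $\sigma(\theta,w^*)\ge c+\rho_k$ for all $\theta$ to the left of $E$.

(iii) The functions $w\mapsto\int_0^\theta\sigma(\vartheta,w)\,d\vartheta$, $0\le\theta\le1$, are uniformly bounded in $C^2$.

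Let $\sigma_\Gamma$ be the sum of the terms of $\Gamma$ and its descendants. Backward induction on $k$ shows that $\sigma_\Gamma(\cdot,w)$ is nonincreasing on $I$ and that $|\sigma_\Gamma|\le\rho_k$. Indeed, for $w\in J_l$ it is obtained from $\rho_k\varphi_l$ by adding, on $I_{-l}$ and on $I_l$, nonincreasing functions bounded in absolute value by $\rho_k/2$. For any other $w$ it equals $\rho_k\chi_l(w)\varphi_l$ for a single index $l$. This proves (i).

On $\Gamma$ we have $\sigma=c+\sigma_\Gamma$ for a constant $c$. This constant is $1/2$ at level $0$, and the constant of the child $I_{\pm l}\times J_l$ is $c\mp\rho_k/2$. Forward induction, using the description of $\sigma_\Gamma$ just given, shows that $[c-\rho_k,c+\rho_k]\subset[0,1]$ and that $\sigma(\theta,w)\ge c+\rho_k$ whenever $w\in J$ and $\theta$ lies to the left of $I$. Since $\sigma_\Gamma=0$ on $E\times J$ and $\sigma_\Gamma(\cdot,w^*)=\rho_k\varphi_0$, property (ii) follows.

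For fixed $n$ and $k$, the cells have disjoint intervals $I$. As the functions $\varphi_l$ have integral zero, at most one of these cells contributes to the integral in (iii). Its contribution has $C^2$ norm at most a constant depending on $r$ times

$$
\rho_k\lambda_k\,\ell^{-2}4^k(k+2)^4\le2^{-n}(k+2)^4\,2^{-k(r-2)}.
$$

This is summable over $n$ and $k$ because $r\ge3$, which proves (iii).

*Step 3. The problem.* By (iii), there is $K>0$ such that

$$
G(\theta,w):=\int_0^\theta\sigma(\vartheta,w)\,d\vartheta+K\|w\|^2
$$

is convex in $w$ for every $\theta\in[0,1]$. Choose $\Lambda>2r^2\sup\|\nabla_wG\|$, the supremum being taken over $[0,1]^{r-1}$. With $\mathbf e_1,\dots,\mathbf e_r$ the canonical basis, define

$$
u(x,w):=\max_{0\le\theta\le1}\big(G(\theta,w)-\theta x\big),
$$

$$
f(x,w):=x\,\mathbf e_r+u(x,w)\mathbf 1+\Lambda\sum_{i=1}^{r-2}w_i(\mathbf e_i-\mathbf e_{r-1}).
$$

The components of $f$ are convex and Lipschitz. The vectors $\mathbf e_r$, $\mathbf 1$ and $\mathbf e_i-\mathbf e_{r-1}$ form a basis, so there is $c_0>0$ with

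$$
\|f(x,w)-f(x',w')\|\ge c_0\|(x,w)-(x',w')\|.\tag{5.1}
$$

*Step 4. The error.* Fix $t\in(0,1]$ and put $\theta:=t/(1+rt)\le1/(r+1)$. Since $t(1-r\theta)=\theta$, we have $\mathbf e_r-\theta\mathbf 1\in P_t$. For any $n$, take the cell of the $n$th construction whose interval $E=(a,a+\eta_k]$ contains $\theta$, and let $c$ be as in (ii).

Let $w\in J$ and $x>c$. By (i) and (ii), $u(c,w)+\theta c=G(\theta,w)$, whereas

$$
u(x,w)+\theta x\ge G(a,w)+(\theta-a)x=G(\theta,w)+(\theta-a)(x-c)>G(\theta,w).
$$

Thus $f(x,w)-f(c,w)$ is the sum of $(x-c)(\mathbf e_r-\theta\mathbf 1)$ and a positive multiple of $\mathbf 1$, so it lies in $\operatorname{int}P_t$. Every weak solution for $P_t$ therefore satisfies $w\notin J$ or $x\le c$. Put $x^*:=c+\rho_k$ and $y^*:=f(x^*,w^*)$. Since $\rho_k\le\ell_k/2$, inequality (5.1) gives

$$
\operatorname{dist}(y^*,W_t)\ge c_0\rho_k.\tag{5.2}
$$

By (i) and (ii), the maximum defining $u(x^*,w^*)$ is attained at $a$. Hence

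$$
u(x^*,w^*)+\theta x^*-G(\theta,w^*)=(\theta-a)\rho_k\le\varepsilon_k.\tag{5.3}
$$

Put $g:=\nabla_wG(\theta,w^*)$, and define $\xi\in\mathbb R^r$ by

$$
\xi_r=\theta,\qquad\xi\cdot\mathbf 1=1,\qquad\Lambda(\xi_i-\xi_{r-1})=-g_i\quad(1\le i\le r-2).
$$

The first $r-1$ components of $\xi$ have mean $(1-\theta)/(r-1)\ge\theta+1/(r^2-1)$, and they differ from each other by less than $1/r^2$. Thus $\xi_i\ge\theta$ for all $i$. The identity

$$
\xi\cdot y=\sum_{i=1}^r(\xi_i-\theta)(y_i+t\,\mathbf 1\cdot y)
$$

shows that $\xi$ is nonnegative on $P_t$. Consequently $p_t(y)\ge-\xi\cdot y$ for every $y$. By the convexity of $G(\theta,\cdot)$ and (5.3), every feasible point satisfies

$$
\xi\cdot f(x,w)=\theta x+u(x,w)-g\cdot w\ge G(\theta,w)-g\cdot w\ge G(\theta,w^*)-g\cdot w^*\ge\xi\cdot y^*-\varepsilon_k.
$$

Therefore $y^*\in W_t(\varepsilon_k)$, and (5.2) yields

$$
e_M(t,\varepsilon_k)\ge c_0\rho_k=c_0\,n\,\psi(\varepsilon_k).
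$$

As $n$ is arbitrary, $t\in\mathcal E(M,\psi)$. ∎

## 6. Conclusions

A sequence of dilating cones suffices to recover all Henig proper solutions as limits, but no sequence taken from a regular family guarantees a rate for the approximation sets $q+D_t$. For problems with compact image in $\mathbb R^r$, a set of parameters guarantees a rate $\psi$ in the objective space exactly when it is not $\psi$-thin. This criterion yields the critical Hölder exponent for every set of parameters and an integral test for homogeneous ones.

For convex biobjective problems, the criterion becomes positivity of $\mathcal H^\omega$. For convex problems with $r\ge3$, we have settled only the case of the whole Kaliszewski family of the Pareto cone. Whether Theorem 4.1 holds in that class for arbitrary sets of parameters remains open.
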